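# Stability of Distribution Matching for Cryo-EM: A Classification by Point Group for Chiral Molecules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution matching reconstructs a molecule in single-particle cryo-electron microscopy (cryo-EM) by bringing the law of simulated images close to that of the data. We determine how large the reconstruction error can be when the two laws are at Wasserstein distance ε. We use a continuous model with unknown poses and shifts, pose densities bounded below, and one known contrast transfer function without decaying envelope. The noise is absent or has a polynomially decaying characteristic functional, as Laplace noise does. For structures near any given chiral molecule, the answer is decided by its point group. For $C_1$, $C_2$, $C_3$, and $C_5$, the worst-case error is at most a power of ε. For every other point group, it is of exact order $1/\log(1/\varepsilon)$, and the lower bound holds under any additive noise. If the pose distribution of the simulator is unconstrained, only $C_1$ and $C_2$ keep a power bound. The first classification also separates polynomial from exponential sample complexity, under Laplace noise of any fixed level and under Gaussian noise whose level decays as a power of the sample size. For Gaussian noise of fixed level, our upper and lower bounds do not match.**

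***Index Terms*—Single-particle cryo-EM, distribution matching, stability, pseudo-symmetry, homometric sets.**

## I. Introduction

Single-particle cryo-EM recovers a 3D density from noisy projections whose poses are hidden. Gupta, McCann, Donati, and Unser [1] proposed to adjust a volume until its simulated images match the data in Wasserstein distance. The guarantee given for their method, CryoGAN, concerns an exact match, which no computation reaches. They therefore asked for a bound on the reconstruction error in terms of the remaining distance [1, Sec. VII-A]. They also suggested learning the pose distribution along with the volume [1, Sec. VII-B].

When the poses are known and cover all directions, the error is at most a power of the data misfit [2]. We show that hiding the poses can make the problem exponentially ill-posed, even with uniform views and no noise. We also determine exactly which chiral molecules are affected.

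The cause is pseudo-symmetry. Many particles are symmetric at low resolution, while their fine details are not. Resolving such details is a recognized difficulty [3]. The coarse features determine each pose only up to the point group $\Gamma$, and the remaining choices must be made consistently. An image shows the Fourier transform on one central plane. Any two frequencies share such a plane, but three usually do not. Stability thus depends on whether choices that are consistent in pairs must be consistent globally. They must be exactly when $\Gamma$ has order 1, 2, 3, or 5.

### A. Contributions and Outline

Table I summarizes the main results. They hold near every chiral structure, with no genericity, smoothness, or bandlimit assumption.

**TABLE I.** Worst-case error near a chiral structure with point group $\Gamma$, under Assumptions 1)–4) of Section IV

| Simulator poses | True structure | Error $O(\varepsilon^\alpha)$ | Error $\asymp 1/\log(1/\varepsilon)$ |
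|---|---|---|---|
| density bounded below | nearly symmetric | $C_1,C_2,C_3,C_5$ | all other $\Gamma$ |
| density bounded below | exactly symmetric | all $\Gamma$ | none |
| unconstrained | nearly symmetric | $C_1,C_2$ | all other $\Gamma$ |

Section II reviews earlier work and Section III sets up the model. Section IV states the theorems. Section V proves the lower bounds, and Section VI discusses the results. The upper bounds are proved in the Appendix.

## II. Related Works

**Uniqueness.** Recovery of generic objects from unknown views goes back to Goncharov [4]; see also [5]–[7], and [8] for an adversarial method in 2D. We borrow from this literature the idea of fixing poses through low-order moments.

The guarantee in [1] rests on a statement from [9], reproduced as [1, Theorem 2], that noncongruent structures have mutually singular projection laws. We do not use it, since it fails in that generality. Indeed, a projection of a uniform solid ellipsoid depends only on a $2\times2$ compression of its covariance. For distinct semi-axes and uniform poses, this compression has a positive density on the open set defined by eigenvalue interlacing. These sets overlap for nearby ellipsoids.

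**Stability and Sample Complexity.** The method of moments has been analyzed for generic volumes in finite-dimensional models [10], [11], most recently with a constructive recovery from three moments [12]. The second moment is bi-Lipschitz under generic low-dimensional priors [13]. These results do not provide a modulus of continuity that is uniform over the resolution. Worst-case signals in multireference alignment are known to be hard at high noise [14], whereas our obstruction is present without noise.

Logarithmic stability is familiar from the inverse Schrödinger problem [15] and from known projection directions that leave an angular gap [16]. Here no direction is missing.

**Homometry.** Noncongruent sets with the same differences were studied by Patterson [17] and by Rosenblatt and Seymour [18]. The cyclic examples in Section V are of this classical kind. We place such sets in Fourier space, along orbits of the point group.

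## III. Single-Particle Cryo-EM

### A. Problem Statement

Let $\mathbb F$ be the set of bounded probability densities supported in the unit ball of $\mathbb R^3$, with centroid at the origin. Write $Rf=f\circ R^{-1}$ for $R\in O(3)$, and let $W$ be the 1-Wasserstein distance. The reconstruction error is
$$d(f,g)=\min_{R\in O(3)}W(f,Rg).$$
This is a length, which plays the role of a resolution.

The *point group* of $f_0\in\mathbb F$ is $\Gamma=\{R:Rf_0=f_0\}$. We call $f_0$ *chiral* if $\Gamma\subset SO(3)$, as is the case for proteins and nucleic acids. Then $\Gamma$ is finite. Otherwise it would contain all rotations about an axis, and $f_0$ would have a mirror plane. Hence $\Gamma$ is one of $C_n$, $D_n$, $T$, $O$, $I$.

### B. Image-Formation Model

A pose is a matrix $A\in SO(3)$ with columns $a_1,a_2,a_3$. The corresponding projection is
$$P_Af(x_1,x_2)=\int f(x_1a_1+x_2a_2+sa_3)\,ds .$$
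For $R\in O(3)$, let $R\cdot A$ be the pose whose first two columns are $Ra_1,Ra_2$. Then
$$P_{R\cdot A}(Rf)=P_Af,\qquad W(P_Af,P_Bf)\le|A-B|, \tag{1}$$
where $|\cdot|$ is the Frobenius norm. An image is
$$y=\mathsf C\,S_tP_Af+n .$$
Here $S_t$ is a shift with $|t|\le1$, and the contrast transfer function (CTF) acts through a bounded convolution operator $\mathsf C$ on $L^2(\mathbb R^2)$. The noise $n$ is a random linear functional on $L^2(\mathbb R^2)$, independent of $(A,t)$.

### C. Stochastic Model

Let $\mathbb P_{f,p}$ be the law of $y$ when $(A,t)$ has law $p$. Fix $\kappa\in(0,1]$. We call $p$ *regular* if the law of $A$ is at least $\kappa$ times the Haar probability measure. Nothing more is required of the shifts.

We use the Wasserstein distance of [1] in its dual form,
$$D(\mathbb P,\mathbb Q)=\sup_s|\mathbb E_{\mathbb P}s-\mathbb E_{\mathbb Q}s| .$$
The discriminator $s$ ranges over bounded 1-Lipschitz functions of finitely many orthonormal coordinates of the image, so that $D$ also makes sense for white noise. The noise enters our bounds through
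$$\psi(\Lambda)=\inf_{\|\phi\|_2\le\Lambda}\big|\mathbb E\,e^{i\langle n,\phi\rangle}\big| .$$

## IV. Stability of Distribution Matching

We make the following assumptions:

1) the reference structure $f_0\in\mathbb F$ is chiral, with point group $\Gamma$;
2) the law $p$ of the true imaging parameters is regular;
3) $\|\mathsf Cz\|_2\ge c_0\|z\|_2$ for some $c_0>0$ and all $z$ supported in the disc $\Omega$ of radius 2;
4) $\psi(\Lambda)\ge c_1\Lambda^{-s}$ for some $c_1>0$, $s\ge0$ and all $\Lambda\ge1$.

By the Logvinenko–Sereda theorem [19], Assumption 3) holds whenever the CTF is bounded away from zero on a relatively dense set. This covers the usual oscillating CTF with its zeros, but excludes a decaying envelope.

Assumption 4) is the "ordinary smooth" condition of deconvolution theory [20]. It holds when $n=0$. It also holds for *Laplace noise* $n=\sigma\sqrt E\,n_0$ of any level $\sigma$, where $n_0$ is white Gaussian noise and $E$ is an independent standard exponential variable. In that case $\psi(\Lambda)=(1+\sigma^2\Lambda^2/2)^{-1}$.

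For $r>0$, the worst-case error at distance $\varepsilon$ is
$$\omega(\varepsilon)=\sup\big\{d(f,g):\ W(f,f_0)\le r,\ \ p,q\text{ regular},\ \ D(\mathbb P_{f,p},\mathbb P_{g,q})\le\varepsilon\big\}.$$
The true structure $f\in\mathbb F$ lies near $f_0$, while the reconstruction $g\in\mathbb F$ is arbitrary. The laws $p$ and $q$ may differ.

**Theorem 1:** *Under Assumptions 1)–4), there is $r_0>0$ with the following property. For each $r\in(0,r_0]$, there are $c,C,\alpha>0$ such that, for all small $\varepsilon$,*

*(a) if $|\Gamma|\in\{1,2,3,5\}$, then $\omega(\varepsilon)\le C\varepsilon^\alpha$;*

*(b) for every other point group,*
$$\frac{c}{\log(1/\varepsilon)}\le\omega(\varepsilon)\le\frac{C}{\log(1/\varepsilon)} .$$

*The lower bound is attained with uniform poses on both sides, and it needs neither 3) nor 4).*

Two variants are relevant to CryoGAN. Define $\omega_{\rm sym}$ by requiring in addition that $f$ be $\Gamma$-invariant. Define $\omega_{\rm free}$ by allowing $q$ to be arbitrary, as when the pose distribution is learned without constraint.

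**Theorem 2:** *In the setting of Theorem 1,*

*(a) $\omega_{\rm sym}(\varepsilon)\le C\varepsilon^\alpha$ for every point group;*

*(b) $\omega_{\rm free}(\varepsilon)\le C\varepsilon^\alpha$ if $|\Gamma|\le2$, and $\omega_{\rm free}(\varepsilon)\asymp1/\log(1/\varepsilon)$ if $|\Gamma|\ge3$.*

The obstruction applies to every reconstruction method. Suppose that $M$ independent images are observed. Let $\delta_M$ be the infimum of those $\delta$ for which some estimator has error at most $\delta$ with probability at least $3/4$, for every $f$ with $W(f,f_0)\le r$ and every unknown regular $p$.

**Theorem 3:** *Assume 1)–3) and $0<r\le r_0$. Let the noise be Laplace of known fixed level $\sigma>0$, or white Gaussian of level $\sigma=M^{-b}$ with fixed $b>0$. As $M\to\infty$, we have $\delta_M=O(M^{-\alpha})$ for some $\alpha>0$ if $|\Gamma|\in\{1,2,3,5\}$. Otherwise, $\delta_M\asymp1/\log M$.*

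In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $f,g,p,q$, or on the asymptotic parameters.

## V. Structures With Nearly Identical Images

### A. Homometric Sets of Directions

**Lemma 1:** *There are unit vectors $u_1,u_2,u_3$ such that any three of the $3|\Gamma|$ vectors $\gamma u_i$ are linearly independent.*

*Proof:* It suffices to show that each determinant is a nonzero polynomial in $(u_1,u_2,u_3)$. This is clear when some index $i$ occurs exactly once, since no nontrivial rotation is a scalar matrix. It remains to consider $\det(u,\gamma u,\gamma'u)$ with $1,\gamma,\gamma'$ distinct.

Let $a,a'$ be the unit axes of $\gamma,\gamma'$. If $a=\pm a'$, the three points are generically distinct points of a circle whose plane misses the origin, so they are independent.

Otherwise, suppose that the determinant vanishes identically. Differentiating at $u=a$ gives $\det(a,(\gamma-1)v,\gamma'a)=0$ for all $v$. Thus $\gamma'a=\pm a$. The sign is negative because the axes differ, so $\gamma'$ is a half-turn. By symmetry, so is $\gamma$. The determinant then equals $4\langle u,a\rangle\langle u,a'\rangle\det(u,a,a')$, which is not identically zero. ∎

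Fix such vectors and put $Y=\Gamma u_1\cup\Gamma u_2\cup\Gamma u_3$.

**Lemma 2:** *If $|\Gamma|\notin\{1,2,3,5\}$, there are $X,X'\subset Y$ such that*

*(i) $X\ne\gamma X'$ for all $\gamma\in\Gamma$;*

*(ii) $X$ and $X'$ contain equally many members of each $\Gamma$-orbit of one-point or two-point subsets of $Y$.*

*Proof:* Take $X=\bigcup S_iu_i$ and $X'=\bigcup S_i'u_i$, with $S_i,S_i'\subset\Gamma$. The orbit of an ordered pair $(su_i,tu_j)$ is determined by $(i,j,s^{-1}t)$. Hence (ii) holds if $S_i^{-1}S_j=S_i'^{-1}S_j'$ as multisets for all $i,j$. Sets not specified below are empty.

- For $\Gamma=\mathbb Z_k$ with $k\ge6$, take $S_1=\{0,1,3\}$ and $S_1'=-S_1$. The differences agree. The gaps $1,2,k-3$ are distinct and occur in opposite cyclic orders, which gives (i).
- For $\Gamma=\mathbb Z_4$, take $S_1=S_1'=\{0,1\}$, $S_2=\{0,2\}$, and $S_2'=\{1,3\}$. Both $S_2-S_1$ and $S_2'-S_1$ list each element once, and $S_2'$ is a translate of $S_2$. Only the identity preserves $S_1$, which gives (i).
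- A noncyclic $\Gamma$ contains two distinct half-turns $s_1,s_2$. They generate a dihedral group $H\sqcup s_1H$, where $H=\langle s_1s_2\rangle$. Take $S_i=S_i'=\{1,s_i\}$ for $i=1,2$, with $S_3=H$ and $S_3'=s_1H$. For $i=1,2$, both $S_i^{-1}S_3$ and $S_i^{-1}S_3'$ list each element of the dihedral group once, and $S_3'$ is a translate of $S_3$. Only the identity preserves both $S_1$ and $S_2$, which gives (i). ∎

### B. From Directions to Densities

**Proposition 1:** *Let $0<\rho\le1/2$ and let $N$ be a large integer.*

*(a) If $|\Gamma|\notin\{1,2,3,5\}$, there are $f,g\in\mathbb F$, within $W$-distance $2\rho$ of $f_0$, with $d(f,g)\ge c\rho/N$. Under uniform poses, their projections have the same law after modifications of $L^2$ norm at most $Ce^{-cN}$.*

*(b) If $|\Gamma|\ge3$, the same holds with $f$ invariant under $\Gamma$, provided that the poses of $g$ follow a suitable law.*

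*Proof:* Fix a smooth radial probability density $w$ supported in the unit ball. Let $w_N$ be the density of the mean of $N$ independent samples from $w$. For a unit vector $u$, define
$$\chi_u(x)=w_N(x)\cos(N\langle u,x\rangle),\qquad \hat\chi_u(\xi)=\tfrac12\big[\hat w(\xi/N-u)^N+\hat w(\xi/N+u)^N\big].$$
Outside any ball around the origin, $\sup|\hat w|<1$. Hence $\iota=\int\chi_u$, which does not depend on $u$, is $O(e^{-cN})$. The same bound holds for each fixed moment of $\chi_u$. For nonempty $X\subset Y$, put
$$f_X=(1-\rho)f_0+\frac{\rho}{1+\iota}\Big(w_N+\frac1{|X|}\sum_{u\in X}\chi_u\Big).$$
Then $f_X\in\mathbb F$, $W(f_X,f_0)\le2\rho$, and $\gamma f_X=f_{\gamma X}$. For (a), take $f=f_X$ and $g=f_{X'}$ with the sets of Lemma 2, which have equal size.

*The image laws.* Call $u\in Y$ *visible* at the pose $A$ if $|\langle u,a_3\rangle|\le\lambda$. By Lemma 1, we can fix $\lambda>0$ so that at most two points are visible at any pose. The Fourier slice theorem and the rapid decay of $\hat w$ give
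$$\|P_A\chi_u\|_2\le CN\sup_{|\xi|\ge\lambda}|\hat w(\xi)|^{N-1}\le Ce^{-cN}\quad\text{if $u$ is invisible.} \tag{2}$$

Write $f_X=f_*+\tau\sum_{u\in X}\chi_u$. The function $f_*$ is $\Gamma$-invariant, and $f_*$ and $\tau$ are the same for $X'$. For $U\subset Y$, let
$$z_U(A)=P_Af_*+\tau\sum_{u\in U\text{ visible}}P_A\chi_u .$$
By (2), it suffices to show that $z_X$ and $z_{X'}$ have the same law. For a bounded measurable functional $\Psi$, inclusion–exclusion gives
$$\Psi(z_X)=\sum_{U\subset X}\Delta_U,\qquad \Delta_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\Psi(z_{U'}).$$
If $U$ contains an invisible point, the terms of $\Delta_U$ cancel in pairs. Thus only sets with $|U|\le2$ contribute. Moreover, $z_{\gamma U}(\gamma A)=z_U(A)$, so $\mathbb E\Delta_U$ depends only on the orbit of $U$. Lemma 2(ii) now gives $\mathbb E\Psi(z_X)=\mathbb E\Psi(z_{X'})$.

*The separation.* Let $R$ attain $d=d(f,g)$. We use the finite tuple $F_0$ of moments of $f_0$ defined in Appendix A. The moments of $w_N$ are $O(3)$-invariant and those of $\chi_u$ are exponentially small. Therefore
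$$|F_0-F_0\circ R^{-1}|\le C(d+\rho e^{-cN}).$$
By (4), $R$ is within $C(d+\rho e^{-cN})$ of some $\gamma\in\Gamma$. It follows that $W(f_X,f_{\gamma X'})\le C(d+\rho e^{-cN})$.

Choose $u\in X\setminus\gamma X'$. No other point of $Y$ equals $\pm u$, so
$$N\,W(f_X,f_{\gamma X'})\ge|\hat f_X(Nu)-\hat f_{\gamma X'}(Nu)|=\frac{\rho}{2|X|}\big(1+O(e^{-cN})\big).$$
Hence $d\ge c\rho/N$.

*Part (b).* Take $f=(1-\rho)f_0+\rho w_N$ and $g=f_{\{u_1\}}$. Since $|\Gamma|\ge3$, we can measurably choose $\gamma=\gamma(A)$ so that $\gamma^{-1}u_1$ is invisible at $A$. By (2) and $\|P_Aw_N\|_2\le CN$, the projection $P_{\gamma A}g=P_Af_{\{\gamma^{-1}u_1\}}$ is within $Ce^{-cN}$ of $P_Af$. We give the poses of $g$ the law of $\gamma(A)A$. The separation argument is unchanged, with $f$ and $\gamma g$ compared at the frequency $N\gamma u_1$. ∎

### C. The Lower Bounds

Take $\rho=r/2$, assuming $r_0\le1$, and use no shifts. For any noise law and any bounded $\mathsf C$, the pairs of Proposition 1 satisfy $D\le Ce^{-cN}$. Choosing $N=\lceil C\log(1/\varepsilon)\rceil$ proves the lower bounds of Theorems 1 and 2.

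For Theorem 3, translating white Gaussian noise of level $\sigma$ by $v$ changes its law by at most $\|v\|_2/\sigma$ in total variation. For Laplace noise, this bound is multiplied by $\mathbb E[E^{-1/2}]=\sqrt\pi$. The laws of $M$ images of $f_X$ and of $f_{X'}$ are therefore within $CMe^{-cN}/\sigma$ in total variation. This is less than $1/2$ for $N=\lceil C\log M\rceil$. No estimator can then have error below $d(f_X,f_{X'})/2$ with probability $3/4$ under both laws. Thus $\delta_M\ge c/\log M$.

## VI. Discussion

### A. Consequences for CryoGAN

The experiments of [1] concern the asymmetric ribosome and β-galactosidase, whose $D_2$ symmetry was imposed. In our model, both situations fall on the stable side. Allowing symmetry-breaking detail in β-galactosidase moves it to the unstable side. By Theorem 2, a learned pose density should be kept bounded below. Otherwise the simulator can hide a spurious feature by avoiding the views that reveal it.

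Smoothness does not remove the instability. If $f_0$ is $C^k$, the choice $\rho=N^{-k-4}$ makes the structures of Proposition 1 converge to $f_0$ in $C^k$. Their separation is still polynomial in $1/N$, while their image laws are exponentially close.

### B. Limitations and Future Work

Our results concern the worst case, and the exponent $\alpha$ is not explicit. The upper bounds do not cover achiral references, pixelation, decaying envelopes, or an unobserved random CTF.

White Gaussian noise of fixed level violates Assumption 4). The lower bounds still hold for it. However, (9) then gives only $C(\log(1/\varepsilon))^{-\alpha}$ in the stable cases and $C/\log\log(1/\varepsilon)$ in the others. We do not claim that the classification persists in that regime.

## Appendix: Proof of the Upper Bounds

We first show that finitely many moments determine the poses up to $\Gamma$. We then reconcile the remaining choices. Finally, we restore the shifts, the CTF, and the noise.

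### A. Notations and Preliminaries

We use three classical tools.

- *Maxwell–Sylvester theorem* [21]. A real homogeneous polynomial of degree $l\ge1$ on $\mathbb R^3$ is a product of $l$ real linear forms plus a multiple of $|x|^2$.
- *Semialgebraic geometry* [22]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic relation has a semialgebraic selection, and a semialgebraic map on an open set is smooth on a dense open subset. A semialgebraic function that tends to zero as $\varepsilon\downarrow0$ is less than $\varepsilon^\beta$ for some $\beta>0$ and all small $\varepsilon$.
- *Remez inequality* [23]. If a real polynomial of degree $k$ is bounded by 1 on a fraction $\mu$ of the unit ball of $\mathbb R^3$, it is bounded by $(12/\mu)^k$ on the whole ball.

For $f,g\in\mathbb F$ and $T\ge1$, we also have
$$W(f,g)\le C/T+CT^3\sup_{|\xi|\le T}|\hat f(\xi)-\hat g(\xi)| . \tag{3}$$
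To see this, normalize a 1-Lipschitz test function on the unit ball to vanish at the origin, and extend it to a $C$-Lipschitz function supported in the ball of radius 2. Convolve it, at scale $1/T$, with a fixed Schwartz probability density whose spectrum lies in the unit ball. This changes it by at most $C/T$, and Parseval's identity bounds what remains.

**Moments.** Let $\mathbb V$ be the space of tuples of real homogeneous polynomials on $\mathbb R^3$ of degrees $1,\dots,K$, with an $O(3)$-invariant Euclidean norm. The moment tuple of $f$ is
$$F(u)=\Big(\int\langle x,u\rangle^kf(x)\,dx\Big)_{k\le K}.$$
We write $G$ and $F_0$ for those of $g$ and $f_0$. The tuple of $R^{-1}f$ is $F\circ R$, and $|F-G|\le CW(f,g)$.

As $K$ grows, the stabilizers of $F_0$ decrease to $\Gamma$. A decreasing sequence of closed subgroups of $O(3)$ is eventually constant. We can thus fix $K$ so that the stabilizer is $\Gamma$. The orbit of $F_0$ is then a smoothly embedded copy of $\Gamma\backslash O(3)$, whence
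$$\operatorname{dist}(R,\Gamma)\le C|F_0\circ R-F_0| . \tag{4}$$

Let $\mathcal U$ be the closed $2\varrho$-neighborhood of this orbit. For small $\varrho$, the nearest-point map $\pi$ onto the orbit is Lipschitz and equivariant on $\mathcal U$. A symmetry of $F\in\mathcal U$ also fixes $\pi(F)$, so no mirror reflection fixes $F$. Choose $r_0\le1$ so that $W(f,f_0)\le r_0$ implies $|F-F_0|\le\varrho$. Let $\mathcal V\subset\mathbb V$ be a closed ball that contains all moment tuples.

For a pose $A$, put $u(\theta)=a_1\cos\theta+a_2\sin\theta$ and
$$\Phi=\Phi_F(A)=F\circ u,\qquad \nu=(\partial_{a_3}F)\circ u .$$
These are tuples of trigonometric polynomials, which we measure in a fixed Euclidean norm. A prime denotes $d/d\theta$. Since $\Phi_F(A)$ consists of moments of $P_Af$,
$$|\Phi_F(A)-\Phi_G(B)|\le CW(P_Af,P_Bg). \tag{5}$$

### B. Recovery of the Poses up to the Point Group

**Lemma 3:** *Suppose that no mirror reflection fixes $F\in\mathbb V$. For $A$ in a dense open set, the identity $\ell\Phi'+Q\nu=0$, with $\ell$ a linear form and $Q$ a quadratic form in $(\cos\theta,\sin\theta)$, forces $\ell=Q=0$.*

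*Proof:* The claim is that five functions are independent. Their Gram determinant is analytic in $A$. We may therefore assume that a nontrivial relation exists for every $A$, and produce a mirror symmetry.

*Step 1: a vector field of low degree.* We may assume that some component $\varphi$ of $F$ is nonconstant on the sphere. Divide $x\times\nabla\varphi$ by the greatest common divisor of its entries. This gives a homogeneous vector field $V$ with coprime entries and $\langle x,V\rangle=0$. Let $e\ge1$ be its degree.

For the $k$th component of $F$, the field $x\times\nabla F_k$ equals $\Phi_k'a_3-\nu_ku'$ along the circle $u$. By the relation, it is parallel to $Qa_3+\ell u'$. This is a nonzero vector of binary quadratic forms that does not depend on $k$. Hence all these fields are parallel to $V$, and $V\cdot\nabla F=0$.

The entries of $V$ have finitely many common zeros in the complex projective plane. Their restrictions to a generic plane through the origin are thus still coprime. The vector $Qa_3+\ell u'$ is then a polynomial multiple of the restriction of $V$, so $e\le2$.

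If $e=1$, then $V$ generates the rotations about an axis, and $F$ has a mirror symmetry. If $e=2$, exactness of the Koszul complex of $(x_1,x_2,x_3)$ gives $V=x\times\Theta x$ for a real matrix $\Theta$.

*Step 2: the form of $\Theta$.* Extend $\langle\cdot,\cdot\rangle$ and $|x|^2=\langle x,x\rangle$ bilinearly to $\mathbb C^3$. Divide $\varphi$ by the largest possible power of $|x|^2$. The quotient has positive degree and is annihilated by $V$. By the Maxwell–Sylvester theorem, it agrees modulo $|x|^2$ with a nonzero multiple of
$$\Pi=\prod_j\ell_j^{m_j},\qquad \ell_j=\langle b_j,\cdot\rangle,$$
where the real vectors $b_j$ are pairwise nonparallel. Thus $V\cdot\nabla\Pi=0$ on the irreducible cone $|x|^2=0$. On that cone, it follows that
$$\sum_jm_j\langle V,b_j\rangle\prod_{i\ne j}\ell_i=0 .$$

Let $x\ne0$ lie on one of the two lines of the cone in $b_j^\perp$. Then $\ell_i(x)\ne0$ for $i\ne j$, and $b_j\times x=\pm i|b_j|x$. Consequently
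$$0=\langle V(x),b_j\rangle=\pm i|b_j|\langle\Theta x,x\rangle .$$
For $j=1$, this shows that $\langle\Theta x,x\rangle$ is a multiple of $|x|^2$ on $b_1^\perp$. Subtracting a scalar matrix from $\Theta$ does not change $V$, so we may assume that
$$\langle\Theta x,x\rangle=\ell_1(x)\langle b,x\rangle$$
for a real vector $b$.

If $b\ne0$, the same argument shows that every $b_j$ with $j\ge2$ is parallel to $b$. Then $\Pi$ is proportional to $\ell_1^m\langle b,\cdot\rangle^{m'}$, with $m\ge1$ and $m'\ge0$, and we set
$$\Theta_0x=\frac{m\langle b,x\rangle b_1+m'\ell_1(x)b}{m+m'} .$$
If $b=0$, we set $\Theta_0=0$.

In both cases, $x\times\Theta_0x$ annihilates $\Pi$, and $\Theta-\Theta_0$ is antisymmetric. Write $(\Theta-\Theta_0)x=v\times x$. On the cone, $x\times(v\times x)=-\langle v,x\rangle x$, so Euler's identity gives $\langle v,x\rangle\Pi=0$ there. Hence $v=0$ and $V=x\times\Theta_0x$. Since $V$ is nonzero with coprime entries, $b$ and $b_1$ are independent and $m'\ge1$.

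*Step 3: the mirror.* On the unit circle of $\operatorname{span}(b,b_1)$, choose a point where $V\ne0$ and where the differential of $\Pi$ on the sphere is nonzero. Near this point, the level curves of $\Pi$ on the sphere are orbits of $V$, so $F$ is locally a function of $\Pi$. The reflection in $\operatorname{span}(b,b_1)$ fixes both the point and $\Pi$. It therefore fixes $F$ locally, and hence everywhere. ∎

For two poses $A,B$, exactly two matrices $R\in O(3)$ satisfy $R\cdot A=B$. They depend continuously on $(A,B)$. Let $Z(F,G,\varepsilon,\delta)$ be the set of poses $A$ for which some $B$ satisfies
$$|\Phi_F(A)-\Phi_G(B)|\le\varepsilon,\qquad |F-G\circ R|\ge\delta\ \text{ for both such }R .$$
These are the poses that admit a false match.

**Lemma 4:** *If no mirror reflection fixes $F$, then $Z(F,G,0,\delta)$ has empty interior for all $G\in\mathbb V$ and $\delta>0$.*

*Proof:* Suppose otherwise. Semialgebraic selection gives a smooth choice $B=\mathcal B(A)$ of false matches on a connected open set where Lemma 3 applies. Identify $v\in\mathbb R^3$ with the left-invariant tangent vector $A[v]_\times$, where $[v]_\times x=v\times x$. Then
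$$d\Phi_F(v)=v_3\Phi'+(v_1\sin\theta-v_2\cos\theta)\nu .$$
This map is injective, as one sees by multiplying by $\cos\theta$ and applying Lemma 3. Since $\Phi_F=\Phi_G\circ\mathcal B$, the differential of $\mathcal B$ has an inverse $L$, and $d\Phi_G(v)=d\Phi_F(Lv)$.

The formula for $d\Phi_G$ has the same $\Phi'$ and another normal derivative $\tilde\nu$. Taking $v=e_3$ gives $Le_3=e_3$. Taking $v=e_1,e_2$ and eliminating $\tilde\nu$ gives
$$(L_{31}\cos\theta+L_{32}\sin\theta)\Phi'+\big((L_{11}-L_{22})\sin\theta\cos\theta-L_{21}\cos^2\theta+L_{12}\sin^2\theta\big)\nu=0 .$$
By Lemma 3, $L=\operatorname{diag}(\lambda,\lambda,1)$ for a function $\lambda$.

The left-invariant 1-forms therefore satisfy $\mathcal B^*\vartheta_3=\vartheta_3$ and $\mathcal B^*\vartheta_i=\lambda^{-1}\vartheta_i$ for $i=1,2$. The structure equation $d\vartheta_3=-\vartheta_1\wedge\vartheta_2$ forces $\lambda^2=1$. Thus $\lambda$ is constant, and
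$$\mathcal B(A)=R_0A\operatorname{diag}(\lambda,\lambda,1)$$
for a fixed rotation $R_0$. In other words, $\mathcal B(A)=R\cdot A$ with $R=\lambda R_0$. Then $F=G\circ R$ on an open subset of the sphere, and hence everywhere. This contradicts the choice of $\mathcal B$. ∎

**Lemma 5:** *There is $\beta>0$ such that, for all small $\varepsilon$, uniformly over $F\in\mathcal U$ and $G\in\mathcal V$, the set $Z(F,G,\varepsilon,\varepsilon^\beta)$ contains no open ball of radius $\varepsilon^\beta$.*

*Proof:* Let $\delta_*(\varepsilon)$ be the supremum of those $\delta\in[0,1]$ for which some $Z(F,G,\varepsilon,\delta)$ contains an open ball of radius $\delta$. This function is semialgebraic, so it suffices to show that it tends to zero.

If it does not, there are $\delta>0$ and $\varepsilon_j\to0$ with balls of radius $\delta$ in $Z(F_j,G_j,\varepsilon_j,\delta)$. Pass to a subsequence along which $F_j$, $G_j$, and the centers converge. Each point of the limiting open ball has a false match for all large $j$, and these matches have a convergent subsequence. The limiting ball thus lies in $Z(F,G,0,\delta)$, with $F\in\mathcal U$. This contradicts Lemma 4. ∎

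We now return to the full structures. Define
$$h(f,g)=\max_A\min_BW(P_Af,P_Bg).$$
This quantity is unchanged by orthogonal transformations of $f$ or $g$.

**Proposition 2:** *Let $W(f,f_0)\le r_0$ and $h(f,g)\le\varepsilon$, with $\varepsilon$ small. After orthogonal transformations of $f$ and $g$, we have $\pi(F)=F_0$ and, with $\eta=C\varepsilon^\beta$,*
$$\min_{\gamma\in\Gamma}W(P_Af,P_{\gamma A}g)\le\eta\quad\text{for all }A. \tag{6}$$
*If also $h(g,f)\le\varepsilon$, then, in the same coordinates,*
$$\min_{\gamma\in\Gamma}W(P_Ag,P_{\gamma A}f)\le\eta\quad\text{for all }A. \tag{7}$$

*Proof:* Transform $f$ so that $\pi(F)=F_0$. Let $\delta=(C\varepsilon)^\beta$, with $C$ from (5). By Lemma 5, every pose is within $\delta$ of a pose $A$ for which some $R$ satisfies
$$W(P_Af,P_{R\cdot A}g)\le\varepsilon,\qquad |F-G\circ R|<\delta . \tag{8}$$
Use one such $R$ to transform $g$ so that $|F-G|<\delta$. Then $G\in\mathcal U$ as well.

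Now apply (8) to the transformed pair. Each resulting $R$ satisfies $|F-F\circ R|<2\delta$. Applying $\pi$ and then (4) shows that $R$ is within $C\delta$ of $\Gamma$. Together with (1), this proves (6). For (7), apply Lemma 5 to $(G,F)$ and note that $|G-F\circ R|<\delta$ again implies $|F-F\circ R|<2\delta$. ∎

### C. Recovery in the Absence of CTF and Noise

The next lemma is the counterpart of Lemma 2.

**Lemma 6:** *Let a group $\Gamma$ of order 3 or 5 act on a finite set with two colorings $\mathsf f,\mathsf g$. Suppose that, for all points $u,v$,*
$$\{(\mathsf f(\gamma u),\mathsf f(\gamma v)):\gamma\in\Gamma\}=\{(\mathsf g(\gamma u),\mathsf g(\gamma v)):\gamma\in\Gamma\}$$
*as sets. Then a single $\gamma$ satisfies $\mathsf f(u)=\mathsf g(\gamma u)$ for all $u$.*

*Proof:* Write $\Gamma$ additively. The two colorings use the same colors on each orbit, so we may discard the orbits that have only one color. Let $i$ index the pairs formed by a remaining orbit representative $u$ and a color that occurs on its orbit. Let $S_i$ and $S_i'$ be the sets of $\gamma$ for which $\gamma u$ has that color under $\mathsf f$ and $\mathsf g$, respectively. The hypothesis gives
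$$S_j-S_i=S_j'-S_i'\quad\text{as sets, for all }i,j .$$
We need a common $\tau$ with $S_j'=S_j+\tau$ for all $j$.

Taking $j=i$ shows that $S_i$ is a singleton exactly when $S_i'$ is one. If this happens for some $i$, the displayed identities give $\tau$ at once.

Otherwise, $|\Gamma|=5$, and both colorings split every remaining orbit into parts of sizes 2 and 3. In $\mathbb Z_5$, a three-point set has five differences. A two-point set has three, and they determine it up to translation. Thus $S_i'=S_i+\tau_i$ for each two-point part.

For two such parts, $S_j-S_i$ is nonempty, has at most four elements, and is invariant under translation by $\tau_j-\tau_i$. Hence $\tau_i=\tau_j$. The three-point parts follow by taking complements. ∎

**Proposition 3:** *Let $W(f,f_0)\le r_0$ and $h(f,g)\le\varepsilon$, with $\varepsilon$ small. Then $d(f,g)\le C/\log(1/\varepsilon)$. Moreover, $d(f,g)\le C\varepsilon^{\beta/5}$ in each of the following cases:*

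*(i) $|\Gamma|\le2$;*

*(ii) $|\Gamma|\in\{3,5\}$ and $h(g,f)\le\varepsilon$;*

*(iii) $f$ is $\Gamma$-invariant and $h(g,f)\le\varepsilon$.*

*Proof:* Use the coordinates of Proposition 2. For a unit vector $u$, let $f_u$ be the law of $\langle x,u\rangle$ under $f$. Any two directions lie in a common central plane, so (6) implies that
$$\text{for all $u,v$, some $\gamma$ satisfies }\ W(f_u,g_{\gamma u})\le\eta\ \text{ and }\ W(f_v,g_{\gamma v})\le\eta. \tag{$*$}$$
When (7) holds, the same is true with $f$ and $g$ exchanged.

*The logarithmic bound.* For some $\gamma$, we have $W(f_u,g_{\gamma u})\le\eta$ on at least a fraction $1/|\Gamma|$ of the sphere. Replace $g$ by $\gamma^{-1}g$. The polynomial
$$m_k(\xi)=\int\langle x,\xi\rangle^k(f-g)\,dx$$
is bounded by $k\eta$ on the same fraction of the unit ball. The Remez inequality and homogeneity give $|m_k(\xi)|\le k\eta(12|\Gamma||\xi|)^k$. Summing the exponential series yields
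$$|\hat f(\xi)-\hat g(\xi)|\le\eta\,e^{24|\Gamma||\xi|}.$$
Now apply (3) with $T=\log(1/\eta)/(48|\Gamma|)$.

*The power bound.* We claim that a single $\gamma$ satisfies $W(f_u,g_{\gamma u})\le50\eta$ for all $u$. After replacing $g$ by $\gamma^{-1}g$, this gives $|\hat f(\xi)-\hat g(\xi)|\le50\eta|\xi|$. Then (3) with $T=\eta^{-1/5}$ completes the proof.

In case (iii), the transformed $f$ has at least $|\Gamma|$ symmetries, and all of them fix $\pi(F)=F_0$. It is therefore still $\Gamma$-invariant, and (7) proves the claim with $\gamma=1$.

In the other cases, suppose that every $\gamma$ has a direction $u_\gamma$ with $W(f_{u_\gamma},g_{\gamma u_\gamma})>50\eta$. In case (i), there are at most two such directions, which contradicts $(*)$.

In case (ii), the orbits of the $u_\gamma$ contain at most 25 points. Form a graph on the at most 50 corresponding laws $f_u,g_u$, joining two laws when their distance is at most $\eta$. Let $\mathsf f(u)$ and $\mathsf g(u)$ be the components that contain $f_u$ and $g_u$. By $(*)$ and its reverse, Lemma 6 applies. For some $\gamma$, the laws $f_{u_\gamma}$ and $g_{\gamma u_\gamma}$ thus lie in one component. Their distance is at most $49\eta$, a contradiction. ∎

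### D. Recovery for the Full Forward Model

To pass from image laws to $h$, we use a Gaussian-kernel discriminator, as in kernel two-sample testing [24]. Let $(e_k)_{k\in\mathbb Z^2}$ be the real orthonormal trigonometric basis on $[-\pi,\pi]^2\supset\Omega$, and put
$$\|z\|_*^2=\sum_k(1+|k|)^{-6}\langle z,e_k\rangle^2 .$$
For probability densities $z,z'$ on $\Omega$,
$$c\|z-z'\|_*\le W(z,z')\le C\|z-z'\|_*^{1/3}.$$
The first inequality holds because $e_k$ is $C|k|$-Lipschitz. For the second, extend a test function to a periodic Lipschitz function and mollify it at scale $\tau$. This gives $W\le C\tau+C\tau^{-2}\|z-z'\|_*$, which we optimize in $\tau$.

Let $\zeta=\sum(1+|k|)^{-3}\zeta_ke_k$, with independent standard Gaussian coefficients $\zeta_k$. By Assumption 3), the restriction of $\mathsf C$ to $L^2(\Omega)$ has a bounded left inverse. Applying its adjoint to $\zeta|_\Omega$ gives a Gaussian element $\phi$ of $L^2(\mathbb R^2)$ such that $\langle\mathsf Cz,\phi\rangle=\langle z,\zeta\rangle$ for $z\in L^2(\Omega)$. All moments of $\|\phi\|_2$ are finite.

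Writing $\hat{\mathbb P}$ for the characteristic functional, define
$$D_T(\mathbb P,\mathbb Q)=\mathbb E_\phi\big|\hat{\mathbb P}(T\phi)-\hat{\mathbb Q}(T\phi)\big| .$$
Sinusoidal discriminators show that $D_T\le CT\,D$.

**Lemma 7:** *Let $p$ be regular and $q$ arbitrary. There is $T_0$, independent of the noise law, with the following property. If $T\ge T_0$, $\psi(T^2)>0$, and $D_T(\mathbb P_{f,p},\mathbb P_{g,q})\le T^{-6}\psi(T^2)$, then $h(f,g)\le T^{-1/4}$.*

*Proof:* Let $z$ and $z'$ be the random shifted projections of $f$ and $g$. For a fixed $z_0$, put
$$\Psi(z)=e^{-T^2\|z-z_0\|_*^2/2}=\mathbb E_\zeta\, e^{iT\langle z-z_0,\zeta\rangle}.$$
On the event $\|\phi\|_2\le T$, divide by the characteristic functional of the noise. This gives
$$|\mathbb E\Psi(z)-\mathbb E\Psi(z')|\le\frac{D_T}{\psi(T^2)}+2\Pr(\|\phi\|_2>T)\le CT^{-6}.$$

Fix a pose $A_0$. By regularity, $|A-A_0|\le1/T$ has probability at least $cT^{-3}$. Cover the shifts by $CT^2$ discs of radius $1/T$ centered in the unit disc. For some center $t_0$, the joint event $|A-A_0|\le1/T$, $|t-t_0|\le1/T$ has probability at least $cT^{-5}$.

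Take $z_0=S_{t_0}P_{A_0}f$. Then $\mathbb E\Psi(z)\ge cT^{-5}$, and so $\mathbb E\Psi(z')\ge cT^{-5}/2$ for large $T$. Some $z'=S_{t'}P_Bg$ therefore satisfies $\|z'-z_0\|_*\le C\sqrt{\log T}/T$. Comparing centroids gives $|t'-t_0|\le W(z',z_0)$. Hence
$$W(P_{A_0}f,P_Bg)\le2W(z',z_0)\le C\big(\sqrt{\log T}/T\big)^{1/3}\le T^{-1/4}.\qquad∎$$

*Proof of Theorems 1 and 2:* Combine Lemma 7 with Proposition 3, applying the lemma in both directions when $q$ is regular. For any noise law and any large $T$ with $\psi(T^2)>0$, we obtain
$$D\le T^{-8}\psi(T^2)\ \Longrightarrow\ d(f,g)\le\begin{cases}C/\log T&\text{in all cases},\\ CT^{-\beta/20}&\text{in the stable cases of Table I.}\end{cases} \tag{9}$$
Under Assumption 4), if $D\le\varepsilon$, we may take $T=c\,\varepsilon^{-1/(8+2s)}$. This proves the upper bounds. The lower bounds were proved in Section V-C. ∎

*Proof of Theorem 3:* Let $\hat{\mathbb P}_M$ be the empirical characteristic functional. For each $\phi$, its variance is at most $1/M$. By Markov's inequality, $D_T(\mathbb P_M,\mathbb P_{f,p})\le4M^{-1/2}$ with probability at least $3/4$.

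Choose $g\in\mathbb F$ and a regular $q$ that minimize $D_T(\mathbb P_M,\mathbb P_{g,q})$ to within $M^{-1/2}$. The choice can be made measurably from a countable dense family, since $D_T$ is a separable $L^1$ distance. On the event above,
$$D_T(\mathbb P_{f,p},\mathbb P_{g,q})\le9M^{-1/2}.$$

Take $T=M^\tau$ with $0<\tau<1/20$, and also $\tau\le b/2$ in the Gaussian case. In both noise models, $9M^{-1/2}\le T^{-6}\psi(T^2)$ for large $M$. Lemma 7 then bounds both $h(f,g)$ and $h(g,f)$ by $M^{-\tau/4}$, and Proposition 3 gives the upper bounds. The lower bound was proved in Section V-C. ∎
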